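# Limits on Computing and Minimizing the Peak Age of Information in Tandem Queues

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the computational cost of the mean peak age of information (PAoI) when Poisson updates cross $N$ bufferless exponential servers in tandem, all preemptive or all non-preemptive. The existing recursions use $\Theta(N^2)$ states. We show that exact algebraic evaluation takes $\Theta(N\log N)$ multiplications and divisions when linear operations and comparisons are free. We then consider choosing the tandem as a route through a network of such servers. Minimizing the mean PAoI is NP-hard, even if all routes have the same preemptive mean age. A route within a factor $1+\varepsilon$ of the optimum can be found in time $2^{O(\log^2(1/\varepsilon))}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, this exponent is optimal up to a factor $O(\log\log(1/\varepsilon))$.

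## I. Introduction

A monitor that tracks a remote process is only as useful as its latest update is fresh. Freshness is usually measured by the time average of the *age of information* (AoI), or by the average of its peaks, the mean PAoI. The latter is widely regarded as the more tractable metric. When updates pass through several gateways, a designer has two tasks: to evaluate the metric for a given sequence of gateways, and to choose that sequence. We ask how efficiently these tasks can be done. For preemptive exponential servers, the peak age turns out to be the harder metric in both.

*Related works:* AoI and PAoI were introduced in [2] and [3]. Yates [4] showed that the mean AoI of a preemptive tandem is $1/\lambda+\sum_i1/\mu_i$. It therefore takes $N+1$ divisions to evaluate, and a shortest path algorithm minimizes it. Short non-preemptive tandems were analyzed in [5]. Sinha, Singhvi, Mankar and Dhillon [1] obtained the mean PAoI for every $N$ under both policies, through recursions over the $\Theta(N^2)$ positions of two packets. Their aim was a scalable alternative to stochastic hybrid systems. We know of no published subquadratic method, and of no superlinear lower bound.

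Liu, Zeng and Chen [8] proved that age minimization is NP-hard in a different model, in which batches are split over several paths with deterministic delays and bandwidth limits. There the mean and the peak are both hard. Li and Deshpande [9] approximate expected-utility shortest paths by dynamic programming over rounded transforms. Our algorithm is in that spirit, although our objective is a ratio of quadratic functionals of the delay distribution.

We borrow several other ideas. Bufferless tandems were related to coalescing random walks in [6], and the reflection argument of Section III is that of Karlin and McGregor [7]. The component count of Section IV is Ben-Or's method [11]. Covering a family of distributions by matching power sums follows Daskalakis and Papadimitriou [10].

*Contributions:* For Poisson arrivals and bufferless exponential servers, we prove the following under each of the two policies of [1].

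- Exact evaluation of the mean PAoI can be improved from quadratic cost to $O(N\log N)$ nonscalar multiplications and divisions. No algebraic algorithm achieves a smaller order (Theorem 1).
- Finding the route of least mean PAoI is NP-hard. Under the Exponential Time Hypothesis (ETH), a $(1+\varepsilon)$-approximation cannot be found in time $2^{o(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))}$ times a polynomial (Theorem 2).
- Time $2^{O(\log^2(1/\varepsilon))}$ times a polynomial suffices (Theorem 3).

## II. System Model

Updates arrive as a Poisson process of rate $\mu_0=\lambda$ and visit servers $1,\dots,N$ in order. Server $i$ holds at most one update and has independent exponential service times of rate $\mu_i$. An update that finds a server busy replaces the one in service under the *preemptive* policy, and is dropped under the *non-preemptive* policy. We write $\nu=0$ and $\nu=1$ for these two cases. The mean PAoI is
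$$\bar{\mathcal A}=\mathbb E[Y]+\mathbb E[T],$$
where $Y$ is the stationary time between deliveries and $T$ is the system time of a delivered update.

In the *evaluation problem*, the input is $(\mu_0,\dots,\mu_N)\in(0,\infty)^{N+1}$ and the output is exactly $\bar{\mathcal A}$. An *algebraic algorithm* may depend on $N$, use real constants and the operations $+,-,\times,\div$, and branch on signs. Its *nonscalar cost* is the worst-case number of multiplications and divisions, not counting multiplication by constants.

In the *routing problem*, the input is a rational $\lambda$ and a directed graph with distinct source and destination nodes. Each edge is a server with a positive rational rate. A route is a simple path from the source to the destination, operated as a tandem with no other traffic. The goal is a route of least $\bar{\mathcal A}$. Running time is measured in bit operations, and $I$ denotes the input length.

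All constants in $O(\cdot)$ are absolute. Integrals without limits are over $\omega\in\mathbb R$.

## III. Peak Age under Queues in Tandem

In this section, we derive the formula on which all three theorems rest. Put $x_i=1/\mu_i$ and
$$M=\sum_{i=0}^Nx_i,\qquad V=\sum_{i=0}^Nx_i^2,\qquad w(\omega)=\prod_{i=0}^N\frac1{1+\omega^2x_i^2}.$$
Thus $M$ is the preemptive mean AoI [4]. Further, let
$$g_i=\frac{x_i}{1+\omega^2x_i^2},\qquad G=\sum_{i=0}^Ng_i-2\nu g_0,\qquad \theta=\frac1\pi\int w,\qquad \langle f\rangle=\frac{\int wf}{\int w}.$$
Differentiation under the integral gives
$$\frac{\partial\log\theta}{\partial\mu_i}=2x_i-2\langle g_i\rangle. \tag{1}$$

**Proposition 1.** *The delivery rate is $\theta$, and*
$$\bar{\mathcal A}=\langle G\rangle+\frac{\nu+1/2}{\theta}=\frac{\int wG+\pi(\nu+1/2)}{\int w}. \tag{2}$$

*Proof.* Give server $i$ a Poisson clock of rate $\mu_i$, at whose rings it releases its content. Attach to each arrival a marker that is never dropped and advances whenever its current server rings. Markers cannot overtake, and they stay together once they meet. They therefore travel in groups of consecutive arrivals. By induction over the events, each group carries one surviving update: its last if $\nu=0$, and its first if $\nu=1$.

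Consider consecutive arrivals at times $0$ and $X\sim\mathrm{Exp}(\lambda)$. Let $D\le D'$ be the exit times of their markers, and put $B=\{D<D'\}$ and $Q=\mathbb P(B)$. Each group boundary corresponds to one occurrence of $B$. By ergodicity, the delivery rate is $\lambda Q$ and
$$\bar{\mathcal A}=\mathbb E[D'\mid B]+\nu\Big(\frac1{\lambda Q}-\mathbb E[X\mid B]\Big). \tag{3}$$
Indeed, on $B$ the peak at time $D'$ equals $D'$ if $\nu=0$. If $\nu=1$, the update delivered at $D'$ has system time $D'-X$.

Now let the two markers move independently, with exit times $U=\sum_{i\ge1}S_i$ and $U'=X+\sum_{i\ge1}S_i'$. Here $S_i,S_i'\sim\mathrm{Exp}(\mu_i)$. The two systems can be coupled to agree until the markers first share a server. If this never happens, then $B$ holds and $(U,U')=(D,D')$. If it happens, then $B$ fails and $U,U'$ are exchangeable given the past. Hence $\mathbb E[(D'-D)1_B]=\mathbb E[U'-U]=1/\lambda$. Likewise, with $\chi=\operatorname{sgn}(U'-U)$,
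$$Q=\mathbb E\chi,\qquad \mathbb E[X1_B]=\mathbb E[X\chi],\qquad \mathbb E[(D+D')1_B]=\mathbb E[(U+U')\chi].$$

The variable $W=\sum_i(S_i-S_i')$ is symmetric, so
$$Q=\mathbb P(X>|W|)=\mathbb Ee^{-\lambda|W|}=\frac1\pi\int\frac{\lambda}{\lambda^2+\omega^2}\,\mathbb Ee^{\mathrm i\omega W}=\frac\theta\lambda.$$
Differentiating the exponential densities in $Q=\mathbb E\chi$ gives
$$\partial_{\mu_i}Q=\mathbb E[(2x_i-S_i-S_i')\chi]\quad(i\ge1),\qquad \partial_\lambda Q=\mathbb E[(x_0-X)\chi].$$
Comparing with (1), we get $\mathbb E[(S_i+S_i')\chi]=2Q\langle g_i\rangle$ and $\mathbb E[X\chi]=2Q\langle g_0\rangle$. Therefore
$$\mathbb E[X\mid B]=2\langle g_0\rangle,\qquad \mathbb E[D'\mid B]=\sum_{i=0}^N\langle g_i\rangle+\frac1{2\theta}.$$
Substitution in (3) completes the proof. ∎

The next lemma collects the bounds that we need.

**Lemma 1.** *We have $1/\theta\le\sqrt{\pi V}\le2M$ and $M/2\le\bar{\mathcal A}\le4M$. Deleting a server does not increase $\bar{\mathcal A}$.*

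*Proof.* The upper bounds follow from $w\ge e^{-V\omega^2}$ and $G\le M$. Write $\bar{\mathcal A}=\sum_{i\ge1}\langle g_i\rangle+E_\nu$, where
$$E_0=\langle g_0\rangle+\frac1{2\theta},\qquad E_1=\frac1\theta\Big(\frac32-\frac1\pi\int wg_0\Big).$$
Inserting a server multiplies $w$ by a function that is at most $1$ and decreases in $|\omega|$. This raises each $\langle g_i\rangle$, by Chebyshev's correlation inequality. It lowers $\theta$ and $\frac1\pi\int wg_0$, and the latter is at most $1$. Thus every term increases. By the same comparison, $\langle g_i\rangle$ is at least its value $x_i/2$ when $w$ has only its $i$-th factor. Similarly, $E_\nu$ is at least its value $x_0$ when $N=0$. ∎

## IV. Cost of Evaluating the Peak Age

In this section, we determine the order of the nonscalar cost. We begin with a classical way of integrating rational spectra (cf. [14, Ch. 5]).

**Lemma 2.** *Let $a,b,q$ be real polynomials with $\deg q\le\deg(ab)-2$. Suppose that $a$ is monic with all zeros in $\operatorname{Re}s<0$, and that $b$ has all zeros in $\operatorname{Re}s>0$. Then $\frac1{2\pi}\int\frac{q}{ab}(\mathrm i\omega)$ is the coefficient of $s^{\deg a-1}$ in $qb^{-1}\bmod a$.*

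*Proof.* Let $q_1=qb^{-1}\bmod a$. The difference $q/(ab)-q_1/a$ has no pole in the left half-plane. Closing the contour there gives the sum of all residues of $q_1/a$, which is the stated coefficient. ∎

For rational data, this number is rational and computable in polynomial time, since the modular inverse solves a linear system.

The formulas of [1] for $N=2$ contain the term $1/(\mu_1+\mu_2)$ under both policies. We now show that such a term survives for every pair of servers.

**Lemma 3.** *The mean PAoI is a rational function of the rates. Its reduced denominator is divisible by $\mu_i+\mu_j$ for all $1\le i<j\le N$.*

*Proof.* Partial fractions in $\omega^2$ give
$$\theta=\prod_{l=0}^N\mu_l^2\;\sum_{k=0}^N\frac1{\mu_k\prod_{l\ne k}(\mu_l^2-\mu_k^2)}.$$
Rationality follows from (1) and (2). Only the summands $k=i,j$ are singular along $\mu_i+\mu_j=0$. With $f(z)=\prod_{l\ne i,j}(\mu_l^2-z^2)$, they add up to
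$$\frac1{\mu_j^2-\mu_i^2}\Big[\frac1{\mu_if(\mu_i)}-\frac1{\mu_jf(\mu_j)}\Big].$$
At $\mu_j=-\mu_i$, the bracket equals $2/(\mu_if(\mu_i))\neq0$. Hence $\theta$ has a simple pole along this hyperplane. By (1), each of $\langle g_i\rangle$ and $\langle g_j\rangle$ equals $\frac1{2(\mu_i+\mu_j)}$ plus a function with no pole there. The other $\langle g_l\rangle$ and $1/\theta$ have no pole there. So neither does $\bar{\mathcal A}-1/(\mu_i+\mu_j)$. ∎

These two lemmas give matching bounds.

**Theorem 1.** *Under either policy, the least nonscalar cost of an algebraic algorithm that evaluates $\bar{\mathcal A}$ exactly is $\Theta(N\log N)$. If every operation is counted, $O(N\log^2N)$ operations suffice.*

*Proof. Upper bound.* Let $p(s)=\prod_{i=0}^N(s+\mu_i)$. At $s=\mathrm i\omega$,
$$w=\frac{p(0)^2}{p(s)p(-s)},\qquad G=\operatorname{Re}\frac{p'(s)-2\nu p(s)/(s+\lambda)}{p(s)}.$$
The imaginary part of the last fraction is odd in $\omega$. So both integrals in (2) are given by Lemma 2 with $a=p(s)^2$ and $b=p(-s)$, whether or not the rates are distinct.

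Over $\mathbb R$, one can multiply $n$ linear factors with nonscalar cost $O(n\log n)$ and $O(n\log^2n)$ operations in total. The same bounds hold for products, division with remainder, and modular inverses of polynomials of degree $O(n)$, the last by the Knuth–Schönhage algorithm [13, Chs. 2–3]. We use a bounded number of these steps.

*Lower bound.* Take an algorithm of nonscalar cost $L$. It has countably many computation paths, so some path is followed on a set of inputs of positive measure. Delete the tests on that path. The resulting straight-line program computes a rational function that agrees with $\bar{\mathcal A}$ on this set, and hence identically.

Let $\mathcal O\subset\mathbb R^{N+1}$ be the dense set of inputs, of either sign, on which the program never divides by zero. At a point of $\mathcal O$, every intermediate result is a ratio of polynomials whose denominator is nonzero at that point. By Lemma 3, $\mathcal O$ misses all hyperplanes $\mu_i+\mu_j=0$ with $1\le i<j\le N$.

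Put $n=\lfloor N/2\rfloor$. For a permutation $\phi$ of $\{1,\dots,n\}$, set $\mu_i=\phi(i)$ and $\mu_{n+j}=\frac12-j$ for $1\le i,j\le n$. The signs of the sums $\mu_i+\mu_{n+j}$ determine $\phi$ and persist under small perturbations. Hence $\mathcal O$ has at least $n!$ connected components.

Introduce a variable and an equation $z=uu'$ for each nonscalar product. Introduce two variables and the equations $z'u'=1$, $z=uz'$ for each quotient. Here $u,u'$ are affine in the inputs and the earlier variables. This expresses $\mathcal O$ as the projection of a subset of $\mathbb R^k$, with $k\le N+1+2L$, defined by equations of degree at most two. By Milnor's theorem [12], such a set has at most $2\cdot3^{k-1}$ components. Thus $2\cdot3^{N+2L}\ge n!$, which gives $L\ge(\frac14-o(1))N\log_3N$. ∎

## V. Hardness of Route Selection

In this section, we encode a partition problem for $m$ vectors in $\mathbb Z^d$ as a choice of route. The key is a tandem at which $\bar{\mathcal A}$ curves upward in many independent directions.

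Fix $m\ge2$ and $1\le d\le m$. Put
$$r=4(d+1),\qquad \Lambda=4(r+4),\qquad \eta=m^{-C_1},\qquad y_j=\eta j\quad(1\le j\le r),$$
where $C_1$ is a large absolute integer. Note that $r\le m^4$, so we may assume $\eta mr^2\le1$. The *reference tandem* has $\lambda=1$, has $r+2$ servers of mean $1$, and has $m$ servers of mean $y_j$ for each $j$. By Lemma 1,
$$V\le M\le r+4,\qquad M+\frac3{2\theta}\le\Lambda. \tag{4}$$
Below, $w,G,\theta$ and $\langle\cdot\rangle$ refer to this tandem. Variances and covariances are taken under $\langle\cdot\rangle$.

Changing the means $y_j$ in a direction $v\in\mathbb R^r$ changes $-\log w$ and $G$, to first order, by the bounded functions
$$\ell_v=\sum_jv_j\frac{2\omega^2y_j}{1+\omega^2y_j^2},\qquad h_v=\sum_jv_j\frac{1-\omega^2y_j^2}{(1+\omega^2y_j^2)^2}.$$
Let $F_v(t)$ be the last expression in (2) with $w,G$ replaced by $we^{-t\ell_v}$ and $G+th_v$. Dropping the subscripts on $\ell$ and $h$, direct differentiation gives
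$$F_v'(0)=\langle h\rangle-\operatorname{Cov}(G,\ell)+\frac{\nu+1/2}\theta\langle\ell\rangle, \tag{5}$$
$$F_v''(0)=-2\operatorname{Cov}(\ell,h)+\big\langle(G-\langle G\rangle)(\ell-\langle\ell\rangle)^2\big\rangle+\frac{\nu+1/2}\theta\big(\langle\ell\rangle^2-\operatorname{Var}\ell\big).$$
Since $|G-\langle G\rangle|\le M$, the bounds (4) yield
$$F_v''(0)\ge-2\operatorname{Cov}(\ell,h)-\Lambda\operatorname{Var}\ell. \tag{6}$$
The next lemma makes the right side positive by arranging that $h$ is close to $-\Lambda\ell$.

**Lemma 4.** *For a sufficiently large $C_1$, there are a number $\kappa\ge2^{-O(d)}$ and a rational linear map $c\mapsto v(c)$ from $\mathbb R^{d+1}$ to $\mathbb R^r$, computable in time polynomial in $m$, such that $v=v(c)$ satisfies*
$$\sum_jv_j=0,\qquad\|v\|_1\le m^{O(d)}\|c\|_\infty,\qquad F_v''(0)\ge\kappa\|c\|_\infty^2.$$

*Proof.* Define $v$ by prescribing its moments $s_n=\sum_jv_jy_j^n$ for $0\le n<r$. For $1\le k\le d+1$, set
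$$s_{2k-1}=\frac{(-1)^{k-1}c_k}2,\qquad s_{2k}=\frac{(-1)^{k-1}\Lambda c_k}{2k+1}.$$
Set the other moments, including $s_0$, to zero. This is a Vandermonde system. Each Lagrange polynomial for the nodes $1,\dots,r$ has coefficients of total absolute value at most $(r+1)!$. The nonzero moments have $n\le r/2$, so
$$\|v\|_1\le r\,(r+1)!\,\Lambda\,\eta^{-r/2}\|c\|_\infty. \tag{7}$$

With $\xi=\omega y_j$, the kernels in $\ell$ and $h$ are $2\omega\operatorname{Im}(1-\mathrm i\xi)^{-1}$ and $\operatorname{Re}(1-\mathrm i\xi)^{-2}$. Expand them through degree $r-1$ in $\xi$. Since $|1-\mathrm i\xi|\ge1$, the remainders are at most $2|\omega||\xi|^r$ and $(r+1)|\xi|^r$ for every real $\xi$. The choice of moments therefore gives
$$\ell=P+e_1,\qquad h=-\Lambda P+e_2,\qquad P(\omega)=\sum_{k=1}^{d+1}c_k\omega^{2k}.$$
By (7) and $y_j\le\eta r$,
$$|e_1|+|e_2|\le r^{O(r)}\eta^{r/2}\|c\|_\infty(1+\omega^2)^{(r+1)/2}.$$
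As $w\le(1+\omega^2)^{-r-3}$, we have $\langle(1+\omega^2)^{r+1}\rangle\le1/\theta\le\Lambda$. So $e_1$ and $e_2$ have standard deviations at most $r^{O(r)}\eta^{r/2}\|c\|_\infty$.

On $[-1,1]$, the density $w/\int w$ is at least $e^{-r-4}/\pi$. The coefficients of a polynomial of degree at most $r$ are bounded by $2^{O(r)}$ times its $L^2[-1,1]$ norm, as one sees by expanding in Legendre polynomials. Applied to $P-\langle P\rangle$, this gives
$$\operatorname{Var}P\ge2^{-O(r)}\|c\|_\infty^2.$$
None of these implied constants depends on $C_1$. Since $r\le m^4$, we can fix $C_1$ so that both errors have standard deviation at most $0.1\sqrt{\operatorname{Var}P}$. Then (6) gives
$$F_v''(0)\ge(1.8\Lambda-0.22-1.21\Lambda)\operatorname{Var}P\ge\operatorname{Var}P.$$
Together with (7), this proves the lemma. ∎

Given $a_1,\dots,a_m\in\mathbb Z^d$, call $\sigma\in\{\pm1\}^m$ *balanced* if $\sum_i\sigma_ia_i=0$. We now build the network.

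**Lemma 5.** *There is an absolute integer $C_0$ with the following property. Given such vectors with $\|a_i\|_\infty\le m^d$, one can construct in polynomial time a series-parallel network whose routes are indexed by $\sigma\in\{\pm1\}^m$. All routes have the same number of servers and the same $M$. If a balanced $\sigma$ exists, then every route within a factor $1+m^{-C_0d}$ of the least mean PAoI is balanced.*

*Proof.* The linear functional $c\mapsto F'_{v(c)}(0)$ has rational coefficients that are computable in polynomial time. Indeed, Lemma 2 applies to every integral in (5), with $a=p(s)^3$ and $b=p(-s)^3$, where $p(s)=\prod_i(s+\mu_i)$ is formed from the reference tandem.

Single out a coordinate whose coefficient has the largest absolute value. For $z\in\mathbb R^d$, define $c(z)$ by placing $z$ in the other $d$ coordinates and choosing this one to make the functional vanish. Use $0$ if the functional is identically zero. The map is linear, and $\|z\|_\infty\le\|c(z)\|_\infty\le d\|z\|_\infty$. Put $v^i=v(c(a_i))$, so that
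$$\Gamma:=\eta^{-1}\sum_i\|v^i\|_1\le m^{O(d)}.$$

The network has $\lambda=1$ and consists of $r+2$ servers of mean $1$, followed by $m$ stages. Stage $i$ offers two parallel chains of $r$ servers, with means
$$y_j+\delta\sigma_iv^i_j\qquad(1\le j\le r),$$
one for each $\sigma_i=\pm1$. Here $\delta=m^{-C_2d}$, where $C_2$ is a large absolute integer. All routes have the same $M$, because $\sum_jv^i_j=0$.

Let $A_\sigma(t)$ be the mean PAoI of route $\sigma$ with $\delta$ replaced by $t\in[0,\delta]$. For large $C_2$, all means stay in $[\eta/2,2]$. On that interval, the $k$-th derivatives in $x$ of $\log(1+\omega^2x^2)$ and $x/(1+\omega^2x^2)$ are $O(\eta^{-k})$ for $k=1,2,3$, uniformly in $\omega$. So the $k$-th derivatives in $t$ of the route's $\log w$ and $G$ are uniformly $O(\Gamma^k)$. By (2) and Lemma 1,
$$|A_\sigma'''(t)|=O(\Lambda\Gamma^3)\le m^{O(d)}, \tag{8}$$
with constants independent of $C_2$.

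Put $v=\sum_i\sigma_iv^i=v\big(c(\sum_i\sigma_ia_i)\big)$. At $t=0$, the first derivatives of $-\log w$ and $G$ are $\ell_v$ and $h_v$. Their second derivatives do not depend on $\sigma$, since each summand involves a single server and $\sigma_i^2=1$. The chain rule gives
$$A_\sigma'(0)=F_v'(0)=0,\qquad A_\sigma''(0)=F_v''(0)+\gamma,$$
where $\gamma$ is independent of $\sigma$. By (8), we can fix $C_2$ so that
$$\Big|A_\sigma(\delta)-A_*-\frac{\delta^2}2F_v''(0)\Big|\le\frac{\kappa\delta^2}8$$
for a number $A_*$ independent of $\sigma$.

If $\sigma$ is balanced, then $v=0$. Otherwise $\|\sum_i\sigma_ia_i\|_\infty\ge1$, and Lemma 4 gives $F_v''(0)\ge\kappa$. Thus every unbalanced route exceeds every balanced route by at least $\kappa\delta^2/4$. All routes have $\bar{\mathcal A}\le4M\le\Lambda$, so the relative gap is at least $m^{-O(d)}$. ∎

We use ETH in the following form, obtained from the sparsification lemma [15]: no deterministic algorithm decides 3-SAT in time $2^{o(n)}$, where $n$ is the total number of variables and clauses.

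**Theorem 2.** *Under either policy, finding a route of least mean PAoI is NP-hard. Assuming ETH, no deterministic algorithm finds a route within a given factor $1+\varepsilon$ of the optimum in time*
$$2^{o\left(\log^2(1/\varepsilon)/\log\log(1/\varepsilon)\right)}\,I^{O(1)}.$$
*Both statements hold for series-parallel networks in which all routes have the same number of servers and the same preemptive mean AoI.*

*Proof.* The standard reduction from 3-SAT to subset sum [16, Sec. 34.5.5] produces $2n$ integers and a target, each with $n$ decimal digits. No carries occur when any subset is added. Some subset sums to the target exactly when the formula is satisfiable.

Cut the digits into $d=\lceil2\sqrt{n/\log_2n}\,\rceil$ blocks of length at most $\lceil n/d\rceil$. This gives vectors $a_1,\dots,a_{2n}$ and a target $b$ in $\mathbb Z^d$. Put $m=2n+1$ and $a_m=\sum_{i<m}a_i-2b$. A balanced $\sigma$ can be assumed to have $\sigma_m=1$, and balance then reads
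$$\sum_{i<m}\frac{1+\sigma_i}2a_i=b.$$
So a balanced $\sigma$ exists exactly when the formula is satisfiable. For large $n$, all entries have absolute value at most $2\cdot10^{\lceil n/d\rceil}\le m^d$.

By Lemma 5, we can decide satisfiability from an optimal route, or from a $(1+\varepsilon)$-approximate one with $\varepsilon=m^{-C_0d}$. The instance has size $n^{O(1)}$, which proves NP-hardness. Moreover, $\log(1/\varepsilon)=\Theta(\sqrt{n\log n})$, so the stated running time would be $2^{o(n)}$. ∎

**Corollary 1.** *Assuming ETH, the routing problem has no fully polynomial-time approximation scheme under either policy.*

## VI. Approximate Route Selection

In this section, we show that Theorem 2 is nearly tight. For a nonempty list $R$ of means, define $M_R,V_R,w_R$ by the sums and product of Section III, taken over $R$. For $\omega>0$, let
$$K_R=\sum_{x\in R}\frac{\omega^2x^3}{1+\omega^2x^2},\qquad Z_R=w_R\begin{pmatrix}1&\omega K_R\\0&1\end{pmatrix}.$$
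The concatenation $RS$ of two lists satisfies $Z_{RS}=Z_RZ_S$. Let $\|\cdot\|$ be the maximum absolute row sum. Since $\omega K_R\le\omega^2V_R/2$ and $w_R\le1/(1+\omega^2V_R)$,
$$\|Z_R\|\le\frac{1+\omega^2V_R/2}{1+\omega^2V_R}\le1. \tag{9}$$
Define the distance $\rho(R,S)=\sup_{\omega>0}\|Z_R-Z_S\|/\omega^2$. From (9), and from letting $\omega\to0$, we get respectively
$$\rho(R_1R_2,S_1S_2)\le\rho(R_1,S_1)+\rho(R_2,S_2),\qquad|V_R-V_S|\le\rho(R,S). \tag{10}$$

The following two lemmas are proved in the Appendix. The first sorts lists into few classes, and the second shows that $\rho$ controls the peak age.

**Lemma 6.** *Let $0<\delta<1/2$. Each list $R$ of positive rationals can be given a label, in time polynomial in its bit length and $\log(1/\delta)$, such that equal labels imply $\rho(R,S)\le\delta V_R$. For each value of $\lceil\log_4V_R\rceil$, there are $2^{O(\log^2(1/\delta))}$ labels.*

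**Lemma 7.** *Let the lists of servers $R$ and $S$ be fed at the same rate $\lambda$. If $M_S\le M_R$ and $\rho(R,S)\le\alpha V_R$ with $0<\alpha\le1/2$, then $\bar{\mathcal A}(S)\le(1+O(\alpha^{1/4}))\,\bar{\mathcal A}(R)$.*

Finally, we combine them with list trimming (cf. [16, Sec. 35.5]).

**Theorem 3.** *Under either policy, for every directed network and $0<\varepsilon\le1/2$, a route within a factor $1+\varepsilon$ of the least mean PAoI can be found deterministically in time $2^{O(\log^2(1/\varepsilon))}I^{O(1)}$.*

*Proof.* Let the graph have $n$ nodes and put $H=\lceil\log_2n\rceil$. Choose $\alpha=\Theta(\varepsilon^4)$ so that the factor in Lemma 7 is at most $1+\varepsilon$, and put $\delta=\alpha/(2H)$. We identify a walk with its list of means, counted with repetition.

Let $\mathcal W_0(u,v)$ contain the edges from $u$ to $v$. The candidates for $\mathcal W_{l+1}(u,v)$ are the walks in $\mathcal W_l(u,v)$, together with all concatenations of a walk in $\mathcal W_l(u,z)$ and a walk in $\mathcal W_l(z,v)$. For each label, keep one candidate of least $M$.

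We claim that every walk $R$ from $u$ to $v$ with between $1$ and $2^l$ edges has a representative $S\in\mathcal W_l(u,v)$ with
$$M_S\le M_R,\qquad\rho(R,S)\le\beta_lV_R,\qquad\beta_l=(1+\delta)^l-1.$$
This is clear for $l=0$. For the step to $l+1$, split $R$ into at most two pieces of at most $2^l$ edges, and concatenate their representatives. By (10), the resulting candidate $S'$ has $\rho(R,S')\le\beta_lV_R$ and $V_{S'}\le(1+\beta_l)V_R$. The walk $S$ kept for its label has $M_S\le M_{S'}\le M_R$ and $\rho(S',S)\le\delta V_{S'}$. The triangle inequality proves the claim.

Now $\beta_H\le e^{\alpha/2}-1\le\alpha$. By Lemma 7, some source-to-destination walk at level $H$ has mean PAoI at most $1+\varepsilon$ times the optimum. Evaluate all these walks exactly using Lemma 2, take the best, and delete its cycles. By Lemma 1, the deletion does not increase $\bar{\mathcal A}$.

Stored walks have at most $2n$ edges, so $\lceil\log_4V\rceil$ takes $I^{O(1)}$ values. The running time is therefore $2^{O(\log^2(H/\varepsilon))}I^{O(1)}$. This has the stated form, because $\log^2(H/\varepsilon)\le2\log^2H+2\log^2(1/\varepsilon)$ and $2^{O(\log^2H)}=O(n)$. ∎

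## VII. Numerical Example and Discussion

For $N=2$, we have
$$\theta=\frac{\lambda\mu_1\mu_2(\lambda+\mu_1+\mu_2)}{(\lambda+\mu_1)(\lambda+\mu_2)(\mu_1+\mu_2)},$$
and (1) and (2) reproduce both two-server formulas of [1].

The two metrics can already rank routes differently at this size. Take $\lambda=1$ and the preemptive policy. One server of rate $1$ gives mean AoI $2$ and mean PAoI $2.5$. Two servers of rate $2.02$ give the smaller mean AoI $1.990$, but the larger mean PAoI $2.503$.

Our lower bounds concern high precision. Theorem 1 does not restrict approximate evaluation, and Theorem 3 gives polynomial time for every fixed $\varepsilon$.

## VIII. Conclusion

For Poisson-fed tandems of bufferless exponential servers, the quadratic recursions for the mean PAoI can be improved to nonscalar cost $\Theta(N\log N)$, and no further. Unless P = NP, they have no polynomial-time extension to optimal route selection. Under ETH, the best exponent for approximate selection is $\log^2(1/\varepsilon)$ up to a factor $O(\log\log(1/\varepsilon))$. We have not closed that gap, nor the factor $\log N$ that remains in Theorem 1 when all operations are counted.

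## Appendix

*Proof of Lemma 6.* Record $\lceil\log_4V_R\rceil$, and rescale the means by the corresponding power of two so that $V_R\in(1/4,1]$. This is harmless, because $\rho$ and $V$ scale in the same way. Fix an integer $k\ge3$. Sort the means as $y_1\ge y_2\ge\cdots$, padding with zeros, and put
$$\tau=4^{-k}\big(\lfloor4^ky_k\rfloor+1\big)>y_k,\qquad p_j=\sum_{i>k}y_i^2(y_i/\tau)^j\in[0,1].$$
The label further records $\lfloor4^ky_i\rfloor$ for $1\le i\le k$, and $\lfloor4^kp_j\rfloor$ for $0\le j\le k$. These take $2^{O(k^2)}$ values.

Suppose that $R$ and $S$ have the same label, and hence the same $\tau$. We bound $\|Z_R-Z_S\|/\omega^2$ in three cases.

*Case 1: $\omega\ge2^k$.* By (9), the quotient is at most $2\cdot4^{-k}$.

*Case 2: $\omega<2^k$ and $\omega\tau\ge1/2$.* In both lists, $\omega y_k\ge\frac12-2^{-k}\ge\frac13$. In particular $\omega\ge\frac13$. By (9), each of the $k$ largest means contributes a factor of norm at most $0.95$. The quotient is at most $18(0.95)^k$.

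*Case 3: $\omega\tau<1/2$.* For a single mean $y\le1$, put $\xi=\omega y$. The entries $(1+\xi^2)^{-1}$ and $\xi^3(1+\xi^2)^{-2}$ of $Z$ have derivatives in $y$ of absolute value at most $2\omega^2$. So the $k$ largest means contribute at most $4k\cdot4^{-k}$ to the quotient.

For the remaining means, put $L=-\log w$ and $J=\omega K$. Then
$$L=\omega^2\sum_{j\ge0}\frac{(-1)^j(\omega\tau)^{2j}p_{2j}}{j+1},\qquad J=\omega^2\sum_{j\ge0}(-1)^j(\omega\tau)^{2j+1}p_{2j+1}.$$
Hence the pairs $(L,J)$ of the two lists are within $\omega^2(2\cdot4^{-k}+2^{-k})$ in the $\ell^1$ norm. Both pairs lie in the convex set $\{0\le J\le L\}$, since $\xi^3/(1+\xi^2)\le\log(1+\xi^2)$ for $0\le\xi\le1$. On this set, the map $(L,J)\mapsto(e^{-L},Je^{-L})$ is $1$-Lipschitz in that norm. The remaining means therefore contribute at most $2\cdot4^{-k}+2^{-k}$.

In all cases the quotient is $O(0.95^k)$. A choice $k=O(\log(1/\delta))$ makes it at most $\delta/4\le\delta V_R$. ∎

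*Proof of Lemma 7.* Append $x_0$ to both lists, which preserves the hypotheses by (10). Rescale time so that $V_R=1$. Then $x_0\le1$ and $V_S\in[1/2,3/2]$. Since $G=M-K-2\nu g_0$, formula (2) becomes
$$\bar{\mathcal A}-M=\frac{\pi(\nu+1/2)-\int wK-2\nu\int wg_0}{\int w}.$$
For either list, $\int w\ge\sqrt{\pi/V}\ge1$ and $g_0\le1$. Also,
$$w\le\frac1{1+V\omega^2},\qquad wK\le\sqrt V\,w\sum_x\frac{\omega^2x^2}{1+\omega^2x^2}=-\frac{\sqrt V}2\,\omega w'(\omega).$$
These bounds, with integration by parts for $wK$, show that $\int w$, $\int wK$ and $\int wg_0$ are $O(1)$. They also show that the parts of these integrals over $|\omega|>\Omega$ are $O(1/\Omega)$ for $\Omega\ge1$.

By the definition of $\rho$, the corresponding integrands for $R$ and $S$ differ by at most $\alpha(\omega^2+|\omega|)$. Each integral thus changes by $O(\alpha\Omega^3+1/\Omega)$. Taking $\Omega=\alpha^{-1/4}$, we obtain
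$$\bar{\mathcal A}(S)-M_S\le\bar{\mathcal A}(R)-M_R+O(\alpha^{1/4}).$$
The lemma follows, since $M_S\le M_R$ and $\bar{\mathcal A}(R)\ge M_R/2\ge1/2$ by Lemma 1. ∎
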